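# A SHORT PROOF OF THE KERNEL IDENTITY FOR RANDOM CONVOLUTIONAL FEATURES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiménez and Raj showed that the inner product of random convolutional features is an unbiased estimate of the cross-correlation kernel. We give a shorter, self-contained proof. One sample of the first filtered signal serves as the origin of both time and phase. Given the phase of that sample, the mean of the entire feature of the second signal is a single cosine, and the kernel can be read from its amplitude. The only analytic input is the characteristic function of a scalar Gaussian. We also prove the accompanying finite-sample guarantee, with its stated constant, for the whole range of its parameters.

***Index Terms—*** Random Convolutional Features, Cross-Correlation Kernel, Kernel Approximation.

## 1. INTRODUCTION

A kernel machine for time signals needs a measure of similarity that does not depend on where each signal starts. For signals $\mathbf f,\mathbf g\in\mathbb R^N$, indexed modulo $N$, the agreement at lag $d$ is the cross-correlation

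$$(\mathbf f\star\mathbf g)_d=\sum_k f_k\,g_{k+d}. \tag{1}$$

Its maximum over $d$ is not a positive semidefinite kernel. Wachman et al. [1] obtained one by summing exponentials instead. With $\gamma>0$, the normalized form is

$$\mathcal K(\mathbf f,\mathbf g)=\frac1N\sum_d\exp\big(\gamma\,(\mathbf f\star\mathbf g)_d\big). \tag{2}$$

Jiménez and Raj [2] approximate this kernel by filtering each signal with Gaussian noise, adding a random phase, and averaging the cosine of the result over time. Their main theorem says that the approximation is unbiased.

The usual approach to such results starts from the random Fourier features of Rahimi and Recht [3]. For a Gaussian vector $\mathbf w\sim\mathcal N(0,\gamma I)$ and an independent uniform angle $u$,

$$2\,\mathbb E\big[\cos(\langle\mathbf w,\mathbf a\rangle+u)\cos(\langle\mathbf w,\mathbf b\rangle+u)\big]=e^{-\gamma\|\mathbf a-\mathbf b\|^2/2}; \tag{3}$$

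a derivation appears in [4]. The proof in [2] quotes (3) for each of the $N^2$ pairs of shifts and then regroups the results. Morrow et al. [5] had earlier applied (3) term by term to features of the same kind for strings.

A second approach treats the shifts as a group. A. Raj et al. [6] average complex Fourier features over an orbit and obtain a double average of the base kernel. Symmetry reduces this to a single average, the form used by Mei et al. [7]. Both approaches first compute a Gaussian kernel between pairs of shifts and afterwards convert it into (2).

Here we compute the conditional mean of one feature instead. Measuring phase from a fixed sample of the other filtered signal makes (3) unnecessary. Measuring time from the same sample makes the sum in the feature coincide, term by term, with the sum in (2).

The device behind this is classical in dithering: adding an independent uniform angle to a random variable gives an angle independent of that variable. For features without averaging over time, Schellekens and Jacques [8, Prop. 3] use Fourier series to compute the correlation between a cosine feature and a general periodic one. Their formula is the closest precedent we know for our conditional mean. Li and Li [9] compute the joint law of two such cosine features.

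Section 2 states the results and Section 3 compares the proofs. Section 4 concludes, and Section 5 contains the complete arguments.

## 2. METHODS

We first recall the construction of [2] and then state its two guarantees.

**Notation:** Signals have length $N$, feature vectors have length $M$, and a data set has $L$ signals. Norms are Euclidean. Time indices run over $\mathbb Z/N\mathbb Z$, so shifts are circular, as in the proof in [2]. Convolution is $(\mathbf w*\mathbf f)_j=\sum_k w_{j-k}f_k$.

### 2.1. Random Convolutional Features

**Definition.** Fix $\gamma>0$. Let $\mathbf w\in\mathbb R^N$ have independent centered Gaussian entries of variance $\gamma$, and let $u$ be uniform on $[0,2\pi)$ and independent of $\mathbf w$. Put

$$\varphi(\mathbf f)=\frac1N\sum_j\sqrt2\,e^{\gamma\|\mathbf f\|^2/2}\cos\big((\mathbf w*\mathbf f)_j+u\big). \tag{4}$$

Let $\varphi_1,\dots,\varphi_M$ come from $M$ independent draws of $(\mathbf w,u)$. The *random convolutional feature* map is

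$$\psi(\mathbf f)=M^{-1/2}\big(\varphi_1(\mathbf f),\dots,\varphi_M(\mathbf f)\big).$$

This is the map $\psi_{\mathcal W,\mathcal U,\gamma}$ of [2]. The inner product $\langle\psi(\mathbf f),\psi(\mathbf g)\rangle$ is the average of $M$ independent copies of $\varphi(\mathbf f)\varphi(\mathbf g)$.

### 2.2. Theoretical Results

The main result identifies the mean of this inner product.

**Theorem 1** (Jiménez and Raj [2])**.** For all $N,M\ge1$, $\gamma>0$ and $\mathbf f,\mathbf g\in\mathbb R^N$,

$$\mathbb E\,\langle\psi(\mathbf f),\psi(\mathbf g)\rangle=\mathcal K(\mathbf f,\mathbf g).$$

*The proof is in the appendix.*

The second result says how many features suffice for a finite data set.

**Theorem 2** (stated in [2])**.** Let $\mathcal T\subset\mathbb R^N$ consist of $L$ signals, each of squared norm at most $C$. Let $\varepsilon>0$ and $0<\eta<1$. If

$$M\ge\frac{16\,e^{2\gamma C}}{\varepsilon^2}\log\frac L\eta,$$

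then with probability at least $1-\eta$,

$$\big|\langle\psi(\mathbf f),\psi(\mathbf g)\rangle-\mathcal K(\mathbf f,\mathbf g)\big|<\varepsilon\qquad\text{for all }\mathbf f,\mathbf g\in\mathcal T.$$

*The proof is in the appendix.*

In [2], Theorem 2 is attributed to Hoeffding's inequality without a written proof. We follow that route and claim no simplification of it. It does not cover $L=1$ with $\eta$ close to 1, so we add a separate argument for that case.

## 3. COMPARISON WITH EARLIER PROOFS

Table 1 lists the steps in a complete derivation of Theorem 1 along each route. Theorem 1 is not stated in [6], so that column describes what is needed to deduce it from the calculation there.

**Table 1.** Steps in the proof of Theorem 1.

| Step | Proof in [2] | Via orbit averages [6] | This paper |
|---|---|---|---|
| Exchange convolution for correlation | Needed | Needed | Not needed |
| Evaluate a product of cosines at two different angles | Quoted as (3) | Needed to pass from complex to real features | Not needed |
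| Reduce $N^2$ kernel values to $N$ lags | Needed | Needed | The sum is indexed by lag from the start |
| Use the uniform phase | Inside (3), to cancel a term | To cancel a term | To change the origin, and for $\mathbb E\cos^2v=\frac12$ |
| Use the Gaussian characteristic function and expand a square | Needed | Needed | Needed |

The earlier arguments are already elementary, and all three share the Gaussian integral. The saving lies in the work around that integral, where one substitution replaces the first three steps.

## 4. CONCLUSIONS

The unbiasedness of random convolutional features follows from a choice of origin and one scalar Gaussian integral. The argument also gives more than the expected inner product. By formula (6) below, the full kernel already appears in the conditional mean of one feature, given the phase of any single sample of the other filtered signal.

## 5. APPENDIX

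*Proof of Theorem 1.* If $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, then $\mathbb E e^{iZ}=e^{-\sigma^2/2}$. Hence, for real $\theta$,

$$\mathbb E\cos(\theta+Z)=e^{-\sigma^2/2}\cos\theta. \tag{5}$$

Fix $j$ and let $v=(\mathbf w*\mathbf f)_j+u$ modulo $2\pi$. For every value of $\mathbf w$ this angle is uniform, so it is independent of $\mathbf w$. Modulo $2\pi$, the $N$ angles in $\varphi(\mathbf g)$ are

$$(\mathbf w*\mathbf g)_{j+d}+u=v+\sum_k w_{j-k}\,(g_{k+d}-f_k),\qquad d\in\mathbb Z/N\mathbb Z.$$

The last sum is a centered Gaussian, independent of $v$, with variance $\gamma\|\mathbf f\|^2+\gamma\|\mathbf g\|^2-2\gamma(\mathbf f\star\mathbf g)_d$. So (5) gives

$$\mathbb E[\varphi(\mathbf g)\mid v]=\sqrt2\,e^{-\gamma\|\mathbf f\|^2/2}\,\mathcal K(\mathbf f,\mathbf g)\cos v. \tag{6}$$

Since $\mathbb E\cos^2v=\frac12$, it follows that

$$\mathbb E\big[\sqrt2\,e^{\gamma\|\mathbf f\|^2/2}\cos v\cdot\varphi(\mathbf g)\big]=\mathcal K(\mathbf f,\mathbf g).$$

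By (4), averaging over $j$ turns the left side into $\mathbb E[\varphi(\mathbf f)\varphi(\mathbf g)]=\mathbb E\langle\psi(\mathbf f),\psi(\mathbf g)\rangle$. □

*Proof of Theorem 2.* Put $B=e^{\gamma C}$, $q=\eta/L$ and $t=M\varepsilon^2/B^2$. The hypothesis reads $t\ge16\log(1/q)$, and (4) gives $|\varphi(\mathbf f)|\le\sqrt{2B}$ on $\mathcal T$.

**Case $q\le\frac12$, which includes every $L\ge2$.** Hoeffding's inequality [10] states that an average of $M$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by at least $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2/\ell^2}$. By Theorem 1, the mean here is $\mathcal K(\mathbf f,\mathbf g)$.

For $\mathbf f\ne\mathbf g$, take $\ell=4B$ to get the bound $2e^{-t/8}\le2q^2$. For $\mathbf f=\mathbf g$, take $\ell=2B$ to get $2e^{-t/2}\le2q^8\le q^2$. The kernel and its estimate are symmetric, so the total failure probability is at most

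$$\binom L2\,2q^2+Lq^2=\eta^2\le\eta.$$

**Case $q>\frac12$.** Here $\mathcal T=\{\mathbf f\}$ and $\eta>\frac12$. Write

$$X_i=\varphi_i(\mathbf f)^2,\qquad\mu=\mathbb EX_i=\mathcal K(\mathbf f,\mathbf f),\qquad S=\sum_{i=1}^M(X_i-\mu).$$

We must show that $p=\mathbb P(|S|\ge M\varepsilon)$ is at most $\eta$. We use a clipped linear test function, a device from Stein's method [11, Sec. 6]. Let $H(s)$ be $s$ clipped to $[-M\varepsilon,M\varepsilon]$, and set $H'(s)=\mathbf 1\{|s|<M\varepsilon\}$. For a constant $c$, put $h(x)=H(x+c)$ and $h'(x)=H'(x+c)$.

Given $\mathbf w$, the feature $\varphi(\mathbf f)$ is a sinusoid in $u$. Hence $X=\varphi(\mathbf f)^2$ has the conditional law of $A\cos^2\theta$, where $A=A(\mathbf w)\in[0,2B]$ and $\theta$ is uniform on $[0,\pi/2]$. Since $h$ is nondecreasing,

$$0\le h(X)-h(0)\le h(A)-h(0)=\int_0^{\pi/2}h'(A\cos^2\theta)\,A\sin2\theta\,d\theta\le\pi B\,\mathbb E[h'(X)\mid\mathbf w].$$

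The variable $X-\mu$ has mean zero and is at most $2B$, so

$$\mathbb E[(X-\mu)h(X)]=\mathbb E\big[(X-\mu)(h(X)-h(0))\big]\le2\pi B^2\,\mathbb Eh'(X).$$

Apply this to each $X_i$, conditionally on the others and with $c=S-X_i$. Summing over $i$ gives

$$(M\varepsilon)^2p\le\mathbb E[S\,H(S)]\le2\pi B^2M\,(1-p),$$

that is, $tp\le2\pi(1-p)$. On the other hand, $t\ge16\log(1/\eta)\ge16(1-\eta)$. If $p>\eta>\frac12$, then $tp>8(1-\eta)>2\pi(1-p)$, a contradiction. □
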